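\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{main}{Main Result}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Claim}[Theorem]{Claim}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\OTild}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}

\title{\bf Bandit Sequential Posted Pricing via Re-Centered Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers an item to $n$ buyers in turn, on each of $T$ days, and has to learn good prices from the sales alone. Singla and Wang proved that regret $O(n^{2.5}\sqrt{T}\log T)$ is achievable when the value distributions are regular.

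We give a short, self-contained proof of their theorem, with the better bound $O(n^{1.5}\sqrt{T}\log T)$. The algorithm is the usual optimistic dynamic program, run over a small menu of prices for each buyer. Whenever a buyer's number of visits doubles, her menu is replaced by two multi-scale grids, centered at the median of her past prices and at the current optimistic revenue estimate. Regularity is used in one deterministic lemma, which shows that the new menu contains a nearly optimal price.
\end{abstract}

\section{Introduction}

With known value distributions, optimal sequential posted prices come from a one-line backward recursion. Learning them from sales is harder, because the buyers interact in both directions. The right price for a buyer depends on the revenue from those who come after her, while the chance of observing her depends on the prices of those who come before her.

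\medskip\noindent\textbf{Learning by Search.}
Singla and Wang \cite{SW24} obtained $\sqrt{T}$-type regret for regular buyers, and theirs is the only earlier proof that we know of. They keep an interval around every optimal price and shrink it in phases, with one ternary and two binary searches per buyer. The ternary search sits inside a three-case subroutine, which estimates the probability of reaching the buyer and the revenue after her. Its analysis uses two versions of a property called half-concavity.

\medskip\noindent\textbf{Learning by Optimism.}
For finitely many prices, upper confidence bounds handle the interaction between buyers automatically \cite{AOM17,AGNZ}. The obstacle is discretization: a fixed uniform grid leads to a $T^{2/3}$ bound. We show that a grid with $O(n\log T)$ points is enough if it is occasionally moved, and that the regret bound for the past tells us where to move it.

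\subsection{Model and Results}

We use the \emph{Bandit Sequential Posted Pricing} (BSPP) model of \cite{SW24}. The distributions $\D_1,\dots,\D_n$ on $[0,1]$ are unknown. On day $t\in[T]$ the seller chooses prices $p^{(t)}\in[0,1]^n$, and fresh independent values $v_i^{(t)}\sim\D_i$ are drawn. The item goes to the smallest $i$ with $v_i^{(t)}\ge p_i^{(t)}$, if there is one, for a payment of $p_i^{(t)}$. Writing $R(p)$ for the expected revenue of a price vector $p$, the expected regret is
\[
\mathbf{E}\sum_{t=1}^T\Big(\max_p R(p)-R(p^{(t)})\Big).
\]
As in \cite{SW24}, the seller learns who bought, if anyone, and never sees a value. (Seeing only the revenue is enough; see Remark~\ref{rem:feedback}.) Buyer $i$ is \emph{visited} on day $t$ if all earlier buyers decline. We assume $T\ge\max\{n,2\}$, since otherwise the regret is at most $n$.

\begin{main}[Informal Theorem~\ref{thm:main}]
Regular buyers admit regret $O(n^{1.5}\sqrt{T}\log T)$.
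\end{main}

This implies the main theorem of \cite[Theorem 3.1]{SW24} and saves a factor of $n$. With a fixed menu, the same proof also recovers their second upper bound, $O(n^{5/3}T^{2/3}\log T)$.

\begin{main}[Informal Theorem~\ref{thm:general}]
Arbitrary buyers admit regret $O(nT^{2/3}\log^{1/3}T)$.
\end{main}

The only outside result used in the proofs is the Azuma--Hoeffding inequality.

\subsection{Techniques}

\noindent\textbf{A Better Menu from Two Centers.}
Suppose that we have a list of prices for one regular buyer, and an upper bound $u$ on the optimal revenue that exceeds the list's average revenue by $\gamma$. Place a grid with $O(M)$ points per dyadic scale around the median of the list, and another around $u$. We show that some grid point is within about $\gamma/M$ of optimal. Building these grids requires no estimate of the distribution or of the revenue from later buyers.

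\medskip\noindent\textbf{Closing the Loop for Sequential Buyers.}
Take menus of size $K$ and let $\beta\approx\sqrt{K\log T}$. After $N$ visits to a buyer, we add a bonus of about $\beta/\sqrt{N}$ to her estimate to pay for discretization. The standard analysis of optimism shows that the estimate exceeds the revenue by $\gamma=O(n\beta/\sqrt{N})$ on average. If $M$ is a large multiple of $n$, the next menu therefore loses less than the bonus, and the estimate remains an upper bound. This gives $K=O(n\log T)$ and regret $O(n\beta\sqrt{T})$.

\subsection{Further Related Work}

\noindent\textbf{Optimism.}
Our index and its accounting (Lemma~\ref{lma:account}) follow UCB \cite{ACF02} and optimistic value iteration \cite{AOM17}. Agarwal, Ghuge, Nagarajan and Zhuo \cite{AGNZ} use optimism for sequential posted pricing with $k$ possible values and obtain regret $\OTild(n(\sqrt{kT}+k))$. Up to logarithms, our second result follows from theirs by the discretization of \cite{KL03,SW24}. We include it because it takes only a few more lines.

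\medskip\noindent\textbf{Convex Bandits.}
Interval search for stochastic convex bandits appears in \cite{AFHKR11}. Exploring all scales around a candidate optimum is an idea from \cite{BDKP15,BE16}, and our grid is a discrete form of it. What we add is the choice of the two centers and the induction that feeds the regret bound back into the menu.

\medskip\noindent\textbf{Regularity and Pricing Queries.}
It is well known that regularity amounts to convexity of $1/(1-F)$; see \cite{Ewe13,SS15}. We reprove the direction that we need. For one buyer, \cite{LSTW23,JTWZ26} study how many price queries it takes to find a good price. As noted in \cite{SW24}, the lower bounds of \cite{LSTW23} show that both exponents of $T$ above are optimal.

\section{A Single Regular Buyer}\label{sec:single}

This section is deterministic. Fix a distribution on $[0,1]$ and let $q(p):=\Pr[v\ge p]$. For $s\in(0,1]$, let $\pi(s):=\max\{p\in[0,1]:q(p)\ge s\}$ be the price $F^{-1}(1-s)$ at quantile $s$.

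\begin{Definition}[Regularity \cite{Mye81}]
The distribution is \emph{regular} if $s\cdot\pi(s)$ is concave on $(0,1]$.
\end{Definition}

This is the quantile form of the definition in \cite{SW24}. We need neither a density nor full support.

Suppose that the seller gets $c\in[0,1]$ when the buyer declines. Define
\[
g(p):=c+(p-c)\,q(p),\qquad V:=\max_{p\in[0,1]}g(p),\qquad \Delta(p):=V-g(p).
\]
The maximum is attained at some $p^*\ge c$, because $g\le g(c)$ on $[0,c]$ and $g$ is upper semicontinuous on $[c,1]$. Hence $c\le V\le p^*$. Since $q$ is non-increasing, every distribution satisfies
\begin{equation}\label{eq:lip}
\Delta(y)\le (p^*-c)\,q(y)-(y-c)\,q(y)\le p^*-y\qquad\text{for } y\le p^*.
\end{equation}

\subsection{Grids with Two Centers}

Fix an integer $M\ge2$. For $z\in[0,1]$, the grid $G(z)$ consists of the numbers
\[
z+\frac{j}{M}\,2^{-k}\qquad\text{for integers } |j|\le M \text{ and } 0\le k\le\lceil\log_2T\rceil,
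\]
each clipped to $[0,1]$. Layer $k$ covers the prices within $2^{-k}$ of $z$ with spacing $2^{-k}/M$. By taking the finest layer that covers $p^*$, we see that
\begin{equation}\label{eq:grid}
G(z)\text{ meets both }[p^*-h,\,p^*]\text{ and }[p^*,\,p^*+h]\quad\text{whenever}\quad h\ge\frac{\max\{2|z-p^*|,\,1/T\}}{M}.
\end{equation}

\begin{Lemma}[Re-Centering]\label{lma:menu}
Let the distribution be regular. Let $x$ be a median of prices $x_1,\dots,x_N\in[0,1]$, let $u\in[V,1]$, and put $\gamma:=u-\frac1N\sum_{j}g(x_j)$. Then some $y\in G(x)\cup G(u)$ satisfies
\[
\Delta(y)\le\frac{16\gamma+2/T}{M}.
\]
\end{Lemma}

\subsection{Proof of Lemma~\ref{lma:menu} via Convexity of $1/q$}

\begin{Claim}\label{clm:convex}
For a regular distribution, $1/q$ is convex on the interval where $q>0$.
\end{Claim}

\begin{proof}
Take $a,a'$ in this interval and $\theta\in[0,1]$, and define $s$ by $1/s=\theta/q(a)+(1-\theta)/q(a')$. The weights $\theta s/q(a)$ and $(1-\theta)s/q(a')$ sum to one, and they average $q(a)$ and $q(a')$ to $s$. Concavity gives
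\[
s\,\pi(s)\ge\theta s\,\pi(q(a))+(1-\theta)s\,\pi(q(a'))\ge s\big(\theta a+(1-\theta)a'\big).
\]
Hence $q(\theta a+(1-\theta)a')\ge s$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:menu}]
We have $\gamma=(u-V)+\frac1N\sum_j\Delta(x_j)$, and all terms are non-negative. At least half of the $x_j$ are at least as far from $p^*$ as $x$ is. One of these, call it $p$, must have $\Delta(p)\le2\gamma$. Put
\[
D:=|p-p^*|,\qquad d:=\min\{D,\,|u-p^*|\},\qquad h:=\max\{2d,\,1/T\}/M.
\]
One of the centers $x,u$ is within $d$ of $p^*$. So by \eqref{eq:grid}, $G(x)\cup G(u)$ contains points $y^-\le p^*\le y^+$ within $h$ of $p^*$.

If $d\le\gamma+1/T$, then \eqref{eq:lip} gives $\Delta(y^-)\le h\le(2\gamma+2/T)/M$, and we are done. Otherwise $|u-p^*|>\gamma\ge u-V\ge u-p^*$, which forces $c\le u<p^*$. Writing $m:=p^*-c$, we then have
\[
0<h=2d/M\le d\le\min\{D,m\}\qquad\text{and}\qquad V-c=m\,q(p^*).
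\]

\noindent\textbf{Case 1:} $V-c\le4\gamma$. Since $y^-\ge c$ and $q(y^-)\ge q(p^*)$,
\[
\Delta(y^-)\le h\,q(p^*)\le 2m\,q(p^*)/M\le8\gamma/M.
\]

\noindent\textbf{Case 2:} $V-c>4\gamma$. Now
\begin{equation}\label{eq:half}
(p-c)\,q(p)=V-c-\Delta(p)\ge m\,q(p^*)/2>0.
\end{equation}
Choose $y\in\{y^-,y^+\}$ between $p^*$ and $p$. If $p<p^*$, then $q(y)\le q(p)$. If $p>p^*$, then $p-c=m+D$, and \eqref{eq:half} gives $q(y)\le q(p^*)\le2(1+D/m)\,q(p)$. Either way, $q(y)/q(p)\le2(1+D/m)$.

By Claim~\ref{clm:convex}, the function $\Delta(z)/q(z)=(V-c)/q(z)-(z-c)$ is convex between $p^*$ and $p$, and it vanishes at $p^*$. Therefore
\[
\Delta(y)\le\frac hD\cdot\frac{q(y)}{q(p)}\cdot\Delta(p)
\le\frac{2d}{MD}\cdot2\Big(1+\frac Dm\Big)\cdot2\gamma
=\frac{8\gamma}{M}\Big(\frac dD+\frac dm\Big)\le\frac{16\gamma}{M}.\qedhere
\]
\end{proof}

\section{$n$ Regular Buyers}\label{sec:regular}

\begin{Theorem}\label{thm:main}
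If $\D_1,\dots,\D_n$ are regular, then Algorithm~\ref{alg:main} has expected regret $O(n^{1.5}\sqrt{T}\log T)$.
\end{Theorem}

\subsection{Notation}

\begin{itemize}
\item $q_i(p)$ is the probability that buyer $i$ accepts price $p$.

\item $R_i^{(t)}$ is the expected revenue of the day-$t$ prices given that buyer $i$ is visited. Thus $R_1^{(t)}=R(p^{(t)})$, $R_{n+1}^{(t)}=0$, and
\begin{equation}\label{eq:rec}
R_i^{(t)}=p_i^{(t)}q_i(p_i^{(t)})+\big(1-q_i(p_i^{(t)})\big)R_{i+1}^{(t)}.
\end{equation}

\item $V_i$ is the optimal revenue from buyers $i,\dots,n$. That is, $V_{n+1}=0$ and $V_i=\max_p g_i(p)$, where $g_i(p):=p\,q_i(p)+(1-q_i(p))V_{i+1}$ is the function $g$ of Section~\ref{sec:single} with $c=V_{i+1}$. In particular, $V_1=\max_pR(p)$ and $R_i^{(t)}\le g_i(p_i^{(t)})$.

\item The parameters are $M:=400n$, $K:=2(2M+1)(\lceil\log_2T\rceil+1)$, $L:=4\ln T$ and $\beta:=\sqrt{KL}$. A union of two grids has at most $K$ points.

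\item $N_i$ counts the visits to buyer $i$ so far, and $N_i(p)$ counts those at price $p$. The fraction of the latter that ended in a sale to her is $\hat q_i(p)$, taken to be $0$ if $N_i(p)=0$.

\item The bonuses for sampling error and for discretization error are
\[
w_i(p):=\sqrt{\frac{L}{N_i(p)+1}}\qquad\text{and}\qquad b_i:=\frac{\beta}{\sqrt{N_i+1}}.
\]
\end{itemize}

\subsection{The Optimistic Algorithm: Proof of Theorem~\ref{thm:main}}

For each buyer, the algorithm keeps a menu $A_i$ and a non-increasing estimate $U_i\in[0,1]$ of $V_i$.

\begin{algorithm}[ht]
\caption{Optimistic Pricing with Re-Centered Grids}\label{alg:main}
Set $U_{n+1}\gets0$. For all $i\in[n]$, set $U_i\gets1$ and $A_i\gets\{1\}$.\\
\For{$t=1\to T$}{
  \For{$i=n\to1$}{
    Choose $p_i^{(t)}\in A_i$ maximizing $I_i(p):=p\,\hat q_i(p)+(1-\hat q_i(p))\,U_{i+1}+w_i(p)+b_i$.\\
    Set $U_i\gets\min\{U_i,\,I_i(p_i^{(t)})\}$.
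  }
  Post $p^{(t)}$, and update the counts and averages of the visited buyers.\\
  \For{each buyer $i$ visited today with $N_i\in\{1,2,4,8,\dots\}$}{
    Set $A_i\gets G(x)\cup G(U_i)$, where $x$ is a median of her prices on her $N_i$ visits.
  }
}
\end{algorithm}

Let $U_i^{(t)}$ be the value of $U_i$ computed on day $t$. The analysis tracks the overestimate and its total,
\[
\delta_i^{(t)}:=U_i^{(t)}-R_i^{(t)}\in[-1,1],\qquad
Y_i(\tau):=\sum_{t\le\tau:\ i\text{ is visited on day }t}\delta_i^{(t)},
\]
with $\delta_{n+1}^{(t)}=Y_{n+1}(\tau)=0$. The noise in a response is $\xi_i^{(t)}:=\one[v_i^{(t)}\ge p_i^{(t)}]-q_i(p_i^{(t)})$.

\begin{Claim}\label{clm:con}
With probability at least $1-3/T$, the following \emph{good event} occurs. For every buyer $i$ and at all times,
\begin{itemize}
\item[(a)] $|\hat q_i(p)-q_i(p)|\le w_i(p)$ for every price $p$;
\item[(b)] the sum of $\xi_i^{(t)}\delta_{i+1}^{(t)}$ over her $N_i$ visits is at most $\sqrt{LN_i}$.
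\end{itemize}
\end{Claim}

\begin{proof}
The Azuma--Hoeffding inequality says that a sum of $k$ martingale differences, each confined to an interval of length $1$ given the past, exceeds $a>0$ with probability at most $\exp(-2a^2/k)$. The price $p_i^{(t)}$, the number $\delta_{i+1}^{(t)}$ and the event that $i$ is visited are all determined before she responds. So the inequality applies to the sums below, padded with zeros if the visits run out.

For (a), a price never offered on a visit has $w_i(p)\ge1$. For fixed $j,k\le T$, sum $\xi_i^{(t)}$ over the first $k$ visits at the $j$-th distinct price offered to $i$. The absolute value of this sum exceeds $k\sqrt{L/(k+1)}$ with probability at most $2e^{-L}=2T^{-4}$. For (b), each fixed number of visits fails with probability at most $e^{-2L}=T^{-8}$. The total failure probability is at most $2nT^{-2}+nT^{-7}\le3/T$.
\end{proof}

The theorem follows from two lemmas. The first shows that the estimates are not too high on average, and the second shows that they are never too low.

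\begin{Lemma}[Step 1]\label{lma:account}
On the good event, if buyer $i$ has $N$ visits in the first $\tau$ days, then $Y_i(\tau)\le17n\beta\sqrt{N}$.
\end{Lemma}

\begin{Lemma}[Step 2]\label{lma:optimism}
On the good event, if the buyers are regular, then $U_i\ge V_i$ for all $i$ at all times.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Buyer $1$ is visited every day. On the good event, the two lemmas give
\[
\sum_{t=1}^T\big(V_1-R_1^{(t)}\big)\le Y_1(T)\le17n\beta\sqrt{T}.
\]
The complementary event adds at most $3$ to the expected regret, and $\beta=O(\sqrt n\log T)$.
\end{proof}

\subsection{Step 1: Summing the Bonuses to Prove Lemma~\ref{lma:account}}

Since $|p-U_{i+1}|\le1$, part (a) of the good event shows that every computed index satisfies
\begin{equation}\label{eq:index}
b_i\;\le\;I_i(p)-\big[p\,q_i(p)+(1-q_i(p))\,U_{i+1}\big]\;\le\;b_i+2w_i(p).
\end{equation}
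Step 1 uses the upper bound, and Step 2 uses the lower bound.

\begin{proof}[Proof of Lemma~\ref{lma:account}]
Suppose that buyer $i$ is visited on day $t$, and write $p=p_i^{(t)}$. From $U_i^{(t)}\le I_i(p)$, \eqref{eq:index} and \eqref{eq:rec}, we get
\begin{align*}
\delta_i^{(t)}&\le(1-q_i(p))\,\delta_{i+1}^{(t)}+b_i+2w_i(p)\\
&=\one[v_i^{(t)}<p]\,\delta_{i+1}^{(t)}+\xi_i^{(t)}\delta_{i+1}^{(t)}+b_i+2w_i(p).
\end{align*}
Sum this over her $N$ visits. The first term sums to $Y_{i+1}(\tau)$, because buyer $i+1$ is visited exactly when buyer $i$ is visited and declines. The second sums to at most $\beta\sqrt N$ by (b). The third sums to $\sum_{k\le N}\beta/\sqrt k\le2\beta\sqrt N$.

For the last term, split the visits into consecutive blocks of lengths $1,1,2,4,8,\dots$, with the last block possibly cut short. The menu is fixed within a block. If a block of length $\ell$ uses price $p$ on $\ell_p$ visits, then by Cauchy--Schwarz its bonuses $w_i$ add up to at most $\sum_p2\sqrt{L\ell_p}\le2\sqrt{KL\ell}=2\beta\sqrt\ell$. The square roots of the block lengths add up to at most $\sqrt{2N}/(\sqrt2-1)\le3.5\sqrt N$. So the last term sums to at most $14\beta\sqrt N$, and
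\[
Y_i(\tau)\le Y_{i+1}(\tau)+17\beta\sqrt N.
\]
Each later buyer has at most $N$ visits in the first $\tau$ days, so iterating this inequality proves the lemma.
\end{proof}

\subsection{Step 2: Maintaining Optimism to Prove Lemma~\ref{lma:optimism}}

\begin{proof}[Proof of Lemma~\ref{lma:optimism}]
The statement holds initially, and we use induction over the updates in the order in which they are made. Consider an update of $U_i$. It suffices to show that
\begin{equation}\label{eq:goal}
\text{some }y\in A_i\text{ satisfies }V_i-g_i(y)\le b_i.
\end{equation}
Indeed, \eqref{eq:index} and $U_{i+1}\ge V_{i+1}$ then give $I_i(p_i^{(t)})\ge I_i(y)\ge g_i(y)+b_i\ge V_i$.

If $N_i=0$, then $b_i\ge1$ and \eqref{eq:goal} is trivial. Otherwise, $A_i$ was built at the end of an earlier day $\tau$, after $N$ visits, where $N_i+1\le2N$. Apply Lemma~\ref{lma:menu} to $g_i$, the prices of those $N$ visits, and $u=U_i^{(\tau)}$, which is at least $V_i$ by induction. For $t\le\tau$ we have $u\le U_i^{(t)}$ and $g_i(p_i^{(t)})\ge R_i^{(t)}$. Hence Lemma~\ref{lma:account} gives
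\[
\gamma\le Y_i(\tau)/N\le17n\beta/\sqrt N.
\]
So some $y\in A_i$ has
\[
V_i-g_i(y)\le\frac{16\gamma+2/T}{400n}\le\frac{274}{400}\cdot\frac{\beta}{\sqrt N}\le\frac{\beta}{\sqrt{2N}}\le b_i.\qedhere
\]
\end{proof}

\begin{Remark}[Revenue Feedback]\label{rem:feedback}
As observed in \cite{SW24}, slightly perturbed prices let the revenue identify the buyer. Here, whenever a menu is created, delete the price $0$ and lower the others by less than $\eta:=1/(MT)$, so that all prices on all menus are positive and distinct. Deleting $0$ loses nothing, since $g(0)=0\le g(p)$ for every $p$. The price $y$ found in Lemma~\ref{lma:menu} either has its loss bounded through \eqref{eq:lip} or satisfies $y\ge c$. In both cases, lowering it adds at most $\eta$ to the bound. The constant $274$ above becomes $275$, and the proof is otherwise unchanged.
\end{Remark}

\section{$n$ General Buyers}

Without regularity we use a uniform grid, as in \cite{KL03,SW24}.

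\begin{Theorem}\label{thm:general}
For arbitrary distributions on $[0,1]$, BSPP admits expected regret $O(nT^{2/3}\log^{1/3}T)$.
\end{Theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with $K:=\lceil2(T/L)^{1/3}\rceil$, $\beta:=\sqrt{KL}$, and the menus $A_i=\{0,\frac1K,\dots,\frac{K-1}K\}$ held fixed throughout. Claim~\ref{clm:con} and Lemma~\ref{lma:account} did not use regularity, so they still apply. By \eqref{eq:lip}, some $y\in A_i$ has $V_i-g_i(y)\le1/K$, while $b_i\ge\sqrt{KL/T}\ge2/K$ at every update. Thus \eqref{eq:goal} holds, with room for the perturbation of Remark~\ref{rem:feedback}, and $U_i\ge V_i$ at all times. As in the proof of Theorem~\ref{thm:main}, the expected regret is at most $17n\sqrt{KLT}+3=O(nT^{2/3}\log^{1/3}T)$.
\end{proof}

\end{document}
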